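# How Small Can the Border of a Theory of Serial Episodes Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The levelwise algorithm evaluates every sentence of a theory, whereas the lower bound of Mannila and Toivonen only requires that the border be evaluated. For frequent sets these two costs can be exponentially far apart. We ask how far apart they can be for serial episodes, that is, for finite sets of words closed under taking subsequences. Suppose that the border has $m$ members, that no episode of the theory uses more than $\sigma$ event types, and that no maximal episode has more than $\rho$ equal events in a row. We show that the theory has at most $m^{O(\sigma^2\log^2(2\sigma\rho))}$ members. For fixed $\sigma$ and $\rho$, the number of queries made by the levelwise algorithm is therefore polynomial in the optimum, however long the episodes are. For a fixed alphabet of at least two event types and unrestricted $\rho$, the largest theory whose border has total length at most $B$ has between $2^{\Omega(\log^3B/\log\log B)}$ and $2^{O(\log^3B)}$ members.

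**Keywords:** levelwise search, borders, serial episodes, subsequences, query complexity

## 1. Introduction

Many pattern discovery tasks ask for a collection of patterns that is closed under generalization. Mannila and Toivonen (1997) call such a collection a *theory*. Its *border* consists of the maximal patterns inside it and the minimal patterns outside it. They prove two bounds on the number of times that a pattern has to be tested against the data. The levelwise algorithm tests the whole theory together with its border, and any algorithm that sees the data only through such tests must make at least as many tests as there are patterns in the border.

For frequent sets the bounds can be very far apart. One frequent set of $n$ items has $2^n$ frequent subsets, although the border may be tiny. This is the reason for algorithms that jump directly to maximal patterns (Bayardo, 1998; Gunopulos et al., 2003).

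Mannila and Toivonen also illustrate borders with totally ordered, or *serial*, episodes. These are words over the set of event types, ordered by the subsequence relation. An event type may be repeated, so two types already give long patterns with exponentially many subpatterns. It is natural to expect the same exponential gap here. Can a theory of long episodes over a few event types have a small border?

In this paper we show that the gap is much narrower than for sets. Let $m$ be the size of the border of a finite theory $T$ of serial episodes. Let $\sigma$ bound the number of distinct event types in one member of $T$, and let $\rho$ bound the number of consecutive equal events in a maximal member. We prove that

$$|T|\le m^{O(\sigma^2\log^2(2\sigma\rho))}.$$

For fixed $\sigma$ this is quasi-polynomial in the total length of the border, and if $\rho$ is also fixed it is polynomial in $m$. We also construct theories over two event types for which the exponent is $\Omega(\log^2\rho/\log\log\rho)$. The dependence of the exponent on $\rho$ is thus determined up to a factor $\log\log\rho$.

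The idea is roughly the following. Suppose that all short words over two letters belong to the theory, and that the border is small. Then a few maximal words must contain most random words of a certain length, and this forces one of them to have many long runs of equal letters. A second family of random words shows that, apart from an error that decays geometrically, only $O(\log m)$ of these runs are lost when the meaning of "long" is doubled. All of them are lost after logarithmically many doublings, so there cannot have been many.

The best earlier bound of this kind that we know is $|T|\le 2^Lm$, where $L$ is the length of the longest pattern. It underlies the analysis of the levelwise algorithm by Gunopulos et al. (2003). For the subsequences of a single word, Kosche et al. (2022) characterize the minimal absent subsequences and exhibit particular words with exponentially many of them. Adamson et al. (2024) bound the number of absent subsequences of a given length. These results do not cover theories with many maximal words, where the subsequences absent from one maximal word may be present in another. For algorithmic questions about borders and maximal patterns of sequences, see Nourine and Petit (2012) and Buzzega et al. (2025).

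Section 2 gives the definitions, and Section 3 shows by examples why the assumptions are needed. The main argument, for two event types, is in Section 4. Section 5 extends it to any alphabet and applies it to the levelwise algorithm. Section 6 contains the construction, and Section 7 lists what remains open.

## 2. Theories of serial episodes

Let $E$ be a finite set of event types, also called letters. A *serial episode* is a word over $E$. We admit the empty word, and we write $u\preceq w$ if $u$ can be obtained from $w$ by deleting letters. A *run* of $w$ is a maximal nonempty stretch of consecutive equal letters. The number of occurrences of $a$ in $w$ is $|w|_a$. We write $\log$ for the logarithm to base 2.

A *theory* is a finite set $T\subseteq E^*$ that contains a nonempty word and is closed downwards under $\preceq$. Its *positive border* $P=\mathcal Bd^+(T)$ is the set of maximal words of $T$. Its *negative border* $N=\mathcal Bd^-(T)$ is the set of minimal words outside $T$. We put $m=|P|+|N|$, so $m\ge2$.

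Every such $T$ is the set of frequent serial episodes of some event sequence. It suffices to write out the words of $P$ far apart in time, to use windows wide enough for one word, and to call an episode frequent if some window contains it.

We use two results of Mannila and Toivonen (1997, Theorems 1 and 2). A *query* asks whether a given word belongs to $T$. The levelwise algorithm makes $|T|+|N|$ queries, and any algorithm that identifies $T$ by queries makes at least $m$.

No word of $N$ is a subsequence of a word of $P$. Moreover, every word lies below a word of $P$ or above a word of $N$. Hence every random word $W$ satisfies

$$\sum_{p\in P}\Pr[W\preceq p]+\sum_{v\in N}\Pr[v\preceq W]\ \ge\ 1. \tag{1}$$

We borrow the use of this inequality from Fredman and Khachiyan (1996). They apply it to a uniformly random set and conclude that a dual pair of monotone formulas has *some* short term. Our aim is to restrict *every* word of the theory, and for this we shall need several distributions.

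## 3. Examples

We first look at what a bound on $|T|$ has to depend on.

**Example.** Let $E=\{c_1,\dots,c_\sigma\}$, and let $T$ consist of the subsequences of $c_1^\rho c_2^\rho\cdots c_\sigma^\rho$. The negative border consists of the words $c_i^{\rho+1}$ and the words $c_jc_i$ with $i<j$. Thus $m=1+\sigma(\sigma+1)/2$, while $|T|=(\rho+1)^\sigma$. Neither $\sigma$ nor $\rho$ can be left out of the bound.

**Example.** The subsequences of $(ab)^n$ form a theory with $|P|=1$. The words with at most $n$ occurrences of each of $a$ and $b$ form a theory with $N=\{a^{n+1},b^{n+1}\}$. Both theories contain all $2^n$ words of length $n$. So either half of the border can be exponentially shorter than the theory. Our result says that the two halves cannot both be.

The next two examples show that the order on the patterns matters.

**Example.** Suppose that the event types form a taxonomy in which $b$ is a special case of $a$, so that a word can also be generalized by replacing $b$ with $a$. The words of length at most $n$ then have the border $\{b^n,a^{n+1}\}$, and there are more than $2^n$ of them.

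**Example.** Consider partially ordered episodes over one event type, up to isomorphism. There are exponentially many with at most $n$ nodes. Their border consists of the chain with $n$ nodes and the antichain with $n+1$ nodes.

## 4. Two event types

In this section $E=\{a,b\}$, $T$ is a theory, and $k$ is the length of a shortest word outside $T$. We show that $k$ is small unless the border is large or $T$ contains very long words.

Every word can be written uniquely as

$$w=b^{w_1}a\,b^{w_2}a\cdots a\,b^{w_\alpha},\qquad \alpha=\alpha(w)=|w|_a+1.$$

We call the integers $w_i\ge0$ the *blocks* of $w$, and we put $\beta(w)=\sum_i\max(w_i-1,0)$.

The leftmost embedding of $u$ into $w$ has a simple description in terms of blocks. Scan the blocks of $w$ from left to right and divide them into consecutive nonempty groups, closing the $j$th group as soon as its sum is at least $u_j$. The $j$th letter $a$ of $u$ is matched with the $a$ that follows the $j$th group. Thus $u\preceq w$ if and only if $\alpha(u)$ groups get closed. We refer to this as *grouping $w$ by $u$*.

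For $z>0$ define

$$H_w(z)=\sum_i\min(1,zw_i),\qquad H(z)=\max_{p\in P}H_p(z).$$

The quantity $H_w(z)$ counts the runs of $b$ of length at least $1/z$, with proportional credit for shorter runs.

**Lemma 1.** *For all $v\in N$ and $z>0$ we have $\alpha(v)+z\beta(v)\ge H(z)+1$.*

**Proof:** Let $p\in P$, and group $p$ by $v$. Since $v\not\preceq p$, all blocks of $p$ are used and at most $\alpha(v)-1$ groups are closed. A block that closes a group contributes at most 1 to $H_p(z)$. The blocks of the $j$th group that do not close it have sum at most $\max(v_j-1,0)$. Hence $H_p(z)\le\alpha(v)-1+z\beta(v)$. □

The next lemma is the main step. It says that $H$ cannot bend sharply unless the border is large.

**Lemma 2.** *For $0<z\le1/64$ we have*

$$H(z)\le\tfrac35H(z/2)+\tfrac25H(2z)+100\ln m.$$

**Proof:** Put $Q=\frac35H(z/2)+\frac25H(2z)$. We may assume that $H(z)>Q$. Let $\lambda=1/50$ and $\tau=1.02z$. Then

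$$e^\lambda-1\le1.02\lambda,\qquad \tau(1-e^{-\lambda})\ge\lambda z,\qquad -\ln(1-\tau)\le\frac{\tau}{1-\tau}\le1.02\tau. \tag{2}$$

Toss a coin with probability $\tau$ of heads repeatedly. Let $x_1,x_2,\dots\ge1$ be the successive waiting times for heads, and let $U_n$ be the word with blocks $x_1,\dots,x_n$. We estimate both kinds of terms in (1) for $W=U_n$.

*The positive border.* Let $p\in P$. Group $p$ by the sequence $x_1,x_2,\dots$, and let $X$ be the number of closed groups. Then $U_n\preceq p$ if and only if $X\ge n$.

The waiting times are memoryless. So the block $p_i$ closes a group with probability $f_i=1-(1-\tau)^{p_i}$, regardless of which earlier blocks closed one. It follows that

$$\mathbb E\,e^{\lambda X}=\prod_i\bigl(1+(e^\lambda-1)f_i\bigr)\le\exp\Bigl(\lambda\sum_i\min(1,\,1.02f_i)\Bigr).$$

Write $\xi=zp_i$ and $y=1.02^2\xi$. By (2), $f_i\le1-e^{-y}$. We have $1-e^{-y}\le y$. We also have $1-e^{-y}\le0.364+0.28y$, since the maximum of $1-e^{-y}-0.28y$ is $0.72+0.28\ln0.28<0.364$. As $1.02^3<1.062$, these inequalities give

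$$\min(1,\,1.02f_i)\le\min(1,\ 1.1\xi,\ 0.4+0.3\xi)=\tfrac35\min(1,\xi/2)+\tfrac25\min(1,2\xi).$$

The sum of the right side over $i$ is $\frac35H_p(z/2)+\frac25H_p(2z)\le Q$. By Markov's inequality,

$$\Pr[U_n\preceq p]\le e^{-\lambda(n-Q)}. \tag{3}$$

*The negative border.* Let $v\in N$. Group the sequence $x_1,x_2,\dots$ by $v$, and let $Y$ be the total number of blocks in the $\alpha(v)$ groups. Then $v\preceq U_n$ if and only if $Y\le n$.

Each group starts with fresh tosses. The number of blocks in the $j$th group is one plus the number of heads among its first $\max(v_j-1,0)$ tosses. So $Y-\alpha(v)$ is binomial with parameters $\beta(v)$ and $\tau$. By (2) and Lemma 1,

$$\mathbb E\,e^{-\lambda Y}=e^{-\lambda\alpha(v)}\bigl(1-\tau(1-e^{-\lambda})\bigr)^{\beta(v)}\le e^{-\lambda(\alpha(v)+z\beta(v))}\le e^{-\lambda(H(z)+1)}.$$

Therefore

$$\Pr[v\preceq U_n]\le e^{-\lambda(H(z)+1-n)}. \tag{4}$$

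Take $n=\lceil(H(z)+Q)/2\rceil\ge1$. The right sides of (3) and (4) are then at most $e^{-\lambda(H(z)-Q)/2}$. Now (1) gives $H(z)-Q\le(2/\lambda)\ln m$. □

Applying Lemma 2 at all scales shows that maximal words have few long runs.

**Lemma 3.** *Suppose that all words of $T$ have length at most $\Lambda k$, where $\Lambda\ge1$. Then every $p\in P$ has at most $k/4+1000\lceil\log\Lambda\rceil\ln m$ runs of length at least $2^{13}$.*

**Proof:** A word with $k+1$ runs of $b$ contains $(ba)^k$, and hence it contains every word of length $k$. So a word of $T$ has at most $k$ runs of $b$. With $h_j=H(2^{-j})$ we thus have

$$0\le h_j\le k\qquad\text{and}\qquad h_j\le2^{-j}\Lambda k.$$

Let $d_j=h_j-h_{j+1}$. For $j\ge6$, Lemma 2 says that

$$\tfrac35d_j\le\tfrac25d_{j-1}+100\ln m.$$

Since $d_5\le k$, induction gives $d_j\le(2/3)^{j-5}k+500\ln m$ for all $j\ge5$. Put $j^*=13+\lceil\log\Lambda\rceil$. Then

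$$h_{13}=h_{j^*}+\sum_{j=13}^{j^*-1}d_j\le\bigl(2^{-13}+3(2/3)^8\bigr)k+500\lceil\log\Lambda\rceil\ln m.$$

The coefficient of $k$ is less than $1/8$. Every run of $b$ of length at least $2^{13}$ contributes 1 to $H_p(2^{-13})\le h_{13}$. Exchanging the two letters throughout gives the same bound for the runs of $a$. □

On the other hand, a small border forces some maximal word to have many long runs.

**Lemma 4.** *For every integer $s\ge1$ there is a constant $C_s$ with the following property. If every $p\in P$ has at most $k/2$ runs of length at least $s$, then $k\le C_s\ln m$.*

**Proof:** Let $\delta=2^{-s-1}$. Since $m\ge2$, we may assume that $k\ge2/\delta$. Put $n=\lceil(2-\delta)k\rceil$, so that $n\le(2-\delta/2)k$. Let $R$ consist of the first $n$ letters of a uniformly random infinite word. Let $G_1,\dots,G_k$ be independent waiting times for heads with a fair coin. Each has mean 2.

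Every $v\in N$ has at least $k$ letters. Waiting for them one at a time gives

$$\Pr[v\preceq R]\le\Pr\bigl[G_1+\dots+G_k\le(2-\delta/2)k\bigr]. \tag{5}$$

Next fix a word $c_1\cdots c_k\notin T$, and write $\bar c$ for the letter other than $c$. Let $p\in P$. The leftmost embedding of $c_1\cdots c_k$ into $p$ fails, so for some $j\le k$ we have

$$p=\bar c_1^{\,n_1}c_1\cdots\bar c_{j-1}^{\,n_{j-1}}c_{j-1}\,\bar c_j^{\,n_j}.$$

Put $n_i=0$ for $j<i\le k$. Then $p$ is a prefix of the word $p'$ formed by the $k$ segments $\bar c_i^{\,n_i}c_i$. Each nonempty factor $\bar c_i^{\,n_i}$ ends a run of $p$, so these factors lie in different runs. Hence the set $I=\{i:n_i<s\}$ has at least $k/2$ elements.

Embed the random word into $p'$ from the left, one letter at a time. Say that a letter is read in *phase* $i$ if the part of $p'$ not yet passed begins in the $i$th segment. Reading $c_i$ ends phase $i$, and at most $n_i+1$ letters are read in this phase. So, given the earlier phases, the length of phase $i$ is stochastically at most $G_i$. For $i\in I$ it is stochastically at most $\min(G_i,s)$. If $R\preceq p$, then at least $n$ letters are read in the $k$ phases. Therefore

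$$\Pr[R\preceq p]\le\Pr\Bigl[\sum_{i\in I}\min(G_i,s)+\sum_{i\notin I}G_i\ge(2-\delta)k\Bigr]. \tag{6}$$

Since $\mathbb E\min(G_i,s)=2-2^{1-s}$, the sum in (6) has mean at most $(2-2\delta)k$.

In both (5) and (6), a sum of $k$ independent variables must deviate from its mean by at least $\delta k/2$. Each variable has one of two fixed distributions with exponentially decreasing tails. By the Chernoff bound, both probabilities are at most $e^{-\gamma k}$, where $\gamma>0$ depends only on $s$. Now (1) gives $k\le\gamma^{-1}\ln m$. □

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $T\subseteq\{a,b\}^*$ be a theory with a border of size $m$, and let $k$ be the length of a shortest word outside $T$. If $\Lambda\ge1$ and all words of $T$ have length at most $\Lambda k$, then*

$$k\le C\log m\,\log(2\Lambda).$$

**Proof:** If $k<4000\lceil\log\Lambda\rceil\ln m$, we are done. Otherwise Lemma 3 shows that the assumption of Lemma 4 holds with $s=2^{13}$, and so $k\le C_s\ln m$. □

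## 5. Complexity of the levelwise algorithm

We now allow any finite set $E$. Only the number of event types that occur together in one episode enters the bound.

**Theorem 2.** *Let $T$ be a theory of serial episodes with a border of size $m$. Suppose that each word of $T$ has at most $\sigma$ distinct letters, and that each run of each word of $\mathcal Bd^+(T)$ has length at most $\rho$. Then every word of $T$ has $O(\sigma^2\log(2\sigma\rho)\log m)$ runs, and*

$$|T|\le m^{O(\sigma^2\log^2(2\sigma\rho))}.$$

*The implied constants are absolute.*

**Proof:** If $|E|=1$, then $m=2$ and $|T|\le\rho+1$, and the claims hold. So let $|E|\ge2$. For distinct letters $a,b$ let $k_{ab}$ be the length of a shortest word of $\{a,b\}^*\setminus T$. Let $k$ be the largest of these numbers.

The *projection* of $w\in T$ to $\{a,b\}$ is obtained by deleting all other letters, and it belongs to $T$. It has at most $2k-1$ runs, since otherwise it would contain every word of length $k$ over $\{a,b\}$. Two different letters that are adjacent in $w$ remain adjacent in the projection to that pair. Hence $w$ has at most

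$$1+\binom\sigma2(2k-2)\le\sigma^2k$$

runs. It follows that the words of $P$, and so all words of $T$, have length at most $\rho\sigma^2k$.

Choose $a,b$ with $k_{ab}=k$, and let $T'=T\cap\{a,b\}^*$. If $k=1$, the bound (7) below is trivial. Otherwise $T'$ is a theory over $\{a,b\}$. Its negative border is $N\cap\{a,b\}^*$. A maximal word of $T'$ lies below some $p\in P$, and by maximality it equals the projection of $p$. So the border of $T'$ has size at most $m$. Theorem 1 with $\Lambda=\rho\sigma^2$ gives

$$k=O(\log m\,\log(2\sigma\rho)). \tag{7}$$

This proves the claim about runs.

A subsequence of $p\in P$ is determined by the number of letters that it keeps from each run of $p$. Therefore $|T|\le m(\rho+1)^{\sigma^2k}$, and the second claim follows from (7). □

The levelwise algorithm makes at most $|T|+m$ queries and uses one iteration for each word length. Theorem 2 bounds both quantities.

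**Corollary 1.** *Under the assumptions of Theorem 2, the levelwise algorithm makes $m^{O(\sigma^2\log^2(2\sigma\rho))}$ queries in $O(\rho\sigma^2\log(2\sigma\rho)\log m)$ iterations. In particular, for fixed $\sigma$ and $\rho$ it uses $O(\log m)$ iterations, and its number of queries is polynomial in that of any algorithm that identifies $T$ by queries.*

The parameter $\rho$ refers to the maximal episodes, and it need not be bounded by the run lengths in the data. It is, however, always at most the length $L$ of the longest episode in the theory. For fixed $\sigma$, Theorem 2 thus gives $m^{O(\log^2(2L))}$ in place of the bound $2^Lm$.

## 6. Large theories with small borders

One may suspect that the square of the logarithm in Theorem 2 is an artifact of the proof. We show that it is not, by building theories that behave as Lemma 3 permits. Each time a word gives up $t$ occurrences of $a$, its runs of $b$ may become twice as long.

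**Theorem 3.** *For every integer $t\ge1$ and every even $J\ge2$ there is a theory $T\subseteq\{a,b\}^*$ such that*

1. *the border has at most $(3J)^{3t}$ words, each of length at most $t2^J$;*
2. *$T$ contains all words of length less than $Jt$;*
3. *$|T|\ge2^{tJ^2/4}$.*

**Proof:** For a word $w$ with blocks $w_i$, let $e_j(w)=\sum_i\lfloor w_i/2^j\rfloor$. For $0\le j<J$ put

$$T_j=\bigl\{w:\ |w|_a<(J-j)t\ \text{ and }\ |w|_a+e_j(w)<(J-j+1)t\bigr\},$$

and let $T=\bigcup_jT_j$.

Deleting a $b$ does not increase $e_j$. Deleting an $a$ merges two blocks, which raises $e_j$ by at most one and lowers $|w|_a$ by one. So each $T_j$ is closed downwards. For $w\in T_j$ we have

$$|w|+1=\sum_i(w_i+1)\le2^j\bigl(e_j(w)+|w|_a+1\bigr)\le2^j(J-j+1)t\le t2^J.$$

Thus $T$ is a theory, and its border words have length at most $t2^J$.

The set $T_0$ contains all words of length less than $Jt$. The set $T_{J/2}$ contains all words with exactly $Jt/2$ blocks, each less than $2^{J/2}$, and there are $2^{tJ^2/4}$ of these. This proves (2) and (3) of the theorem.

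It remains to count the border. As $a^{Jt}\notin T$, the only border word with at least $Jt$ occurrences of $a$ is $a^{Jt}$. Fix $0\le\ell<Jt$. Let $j$ be the largest index with $\ell<(J-j)t$, and put $g=(J-j+1)t-\ell$. Then $t<g\le2t$. We claim that for words with $|w|_a=\ell$,

$$w\in T\iff e_j(w)<g. \tag{8}$$

If $e_j(w)<g$, then $w\in T_j$. Suppose that $e_j(w)\ge g$. For $0\le d\le j$ we then have

$$e_{j-d}(w)\ge2^de_j(w)\ge(1+d)g\ge g+dt=(J-(j-d)+1)t-\ell,$$

so $w\notin T_{j-d}$. The sets $T_i$ with $i>j$ contain no word with $\ell$ occurrences of $a$. This proves (8).

Inserting or deleting a $b$ leaves $\ell$ unchanged. By (8), a maximal word of $T$ with $\ell$ occurrences of $a$ therefore has $e_j(w)=g-1$, and all its blocks are congruent to $-1$ modulo $2^j$. Similarly, a minimal word outside $T$ with $\ell$ occurrences of $a$ has $e_j(w)=g$, and all its blocks are divisible by $2^j$.

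In either case the word is determined by the $\ell+1$ quotients $\lfloor w_i/2^j\rfloor$, whose sum is prescribed. So each case gives at most

$$\binom{\ell+g}{g}\le\binom{(J+2)t}{2t}\le\Bigl(\frac{e(J+2)}2\Bigr)^{2t}\le(3J)^{2t}$$

words. Summing over $\ell$, we get $m\le1+2Jt(3J)^{2t}\le(3J)^{3t}$. □

Given a large $\rho$, take the largest even $J$ with $4^J\le\rho$, and take any $t\le2^J$. All runs in the border then have length at most $\rho$, and

$$|T|\ge m^{J^2/(12\log(3J))}=m^{\Omega(\log^2\rho/\log\log\rho)}.$$

The theory also contains an alternating word with $Jt-1=\Omega(\log m\,\log\rho/\log\log\rho)$ runs. For two event types, both the number of runs and the exponent in Theorem 2 are therefore optimal up to a factor $O(\log\log\rho)$.

The comparison is simplest when the border is measured by its total length.

**Corollary 2.** *Fix a set $E$ of at least two event types. Let $F(B)$ be the largest size of a theory of serial episodes over $E$ whose border words have total length at most $B$. Then, as $B\to\infty$,*

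$$2^{\Omega(\log^3B/\log\log B)}\le F(B)\le2^{O(\log^3B)}.$$

**Proof:** Border words are nonempty, so $m\le B$, and we may take $\rho=B$ and $\sigma=|E|$. The upper bound follows from Theorem 2.

For the lower bound use Theorem 3 with $t=\lceil J/\log J\rceil$. Each letter of $E$ other than $a$ and $b$ adds one word of length 1 to the negative border. The total length of the border is at most $(3J)^{3t}t2^J+|E|=2^{O(J)}$, and $|T|\ge2^{J^3/(4\log J)}$. Choose $J=\Theta(\log B)$ so that the total length is at most $B$. □

## 7. Concluding remarks

We have compared the cost of levelwise search with the border lower bound for serial episodes. Over a fixed alphabet of at least two event types, the theory can be superpolynomially larger than the total length of its border, but it is always quasi-polynomial in that length. If the maximal episodes also have bounded runs, its size is polynomial in the size of the border. The exponential gap familiar from frequent sets returns when one episode may use many event types, when the types form a taxonomy, and when episodes are only partially ordered.

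The upper bounds are asymptotic. The constant obtained from Lemma 4 with $s=2^{13}$ is enormous, so Corollary 1 should not be read as a prediction of running times. A proof with moderate constants would be useful.

Two gaps remain. The first is the factor $\log\log B$ in Corollary 2. In the construction it comes from choosing about $t$ blocks out of $Jt$, a cost that our random words do not detect. The second is the dependence on the number of event types. For fixed $\rho$, the first example of Section 3 requires an exponent $\Omega(\sigma/\log\sigma)$, while Theorem 2 gives $O(\sigma^2\log^2\sigma)$.
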